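# The Price of SAM's Second Gradient: Tight Constant-Stepsize Bounds on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

SAMPa runs the two gradient computations of sharpness-aware minimization (SAM) in parallel and has an $O(T^{-1/2})$ guarantee on smooth convex problems at a fixed perturbation radius $\rho$. Its authors ask whether the second gradient can be removed. We settle the convergence side of this question for exact gradients and constant stepsizes. Consider all rules that choose the perturbation from past losses and gradients and then take a gradient step of size $\eta\in[\frac1{LT},\frac1L]$. On convex $L$-smooth functions with initial gap at most $\Delta$, where $\Delta\ge L\rho^2$, the minimax average squared gradient norm is of order

$$\frac{\Delta}{\eta T}+\eta^2L^4\rho^2+\frac{L^2\rho^2}{(\eta LT)^{2/3}}$$

in every dimension. A second, parallel gradient removes exactly the last term. After tuning $\eta$, one gradient therefore attains the rate proved for SAMPa and cannot improve its exponent. Convergence of the iterates is a different matter. Every method that only queries at distance at least $\rho$ from its iterate, with any base optimizer, almost surely fails to converge to the minimizer of some function with condition number arbitrarily close to one.

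## 1 Introduction

SAM [Foret et al., 2021] updates the weights with a gradient taken at a perturbed point. Choosing the perturbation requires another gradient, which doubles the cost of a step.

Xie, Pethick and Cevher [2024] propose a test for cheaper variants: they should still solve smooth convex problems when the radius is fixed. Two variants with one gradient per step fail this test in their experiment on a quadratic. This leads them to SAMPa, which keeps both gradients and computes them on two devices. They prove an $O(T^{-1/2})$ bound on the average squared gradient norm, and list the removal of the additional computation as future work.

Two failed attempts leave open what other rules can do, so we ask

> *How much of this guarantee survives with one gradient per step?*

Our results concern exact gradients and smooth convex objectives.

- **A lower bound for all one-gradient rules.** With gradient steps of size at most $\beta\in[\frac1{LT},\frac2L]$, the worst-case average squared gradient norm is $\Omega(L^2\rho^2(\beta LT)^{-2/3})$. The rule may be randomized, have unlimited memory, and adapt its stepsizes.

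- **A matching method.** We construct a one-gradient rule, AnchorSAM, that gives the minimax rate at constant stepsize when $\Delta\ge L\rho^2$. The bounds match in all parameters up to universal constants. The tuned rate is $\Theta(T^{-1/2})$, so SAMPa's published rate needs no second gradient, while any better exponent at constant stepsize does.

- **An impossibility theorem.** No method that only queries at distance at least $\rho$ from its iterate converges on all smooth strongly convex functions. This holds for every base optimizer and schedule.

## 2 Background and Challenge of One-Gradient SAM

### 2.1 Perturbation rules

We study the update

$$q_t=x_t+\rho u_t,\quad \|u_t\|=1,\qquad g_t=\nabla f(q_t),\qquad x_{t+1}=x_t-\eta_tg_t. \tag{1}$$

A **one-gradient rule** chooses $u_t$ as a measurable function of a random seed and the answers $(f(q_s),g_s)_{s<t}$. It may know all problem parameters and the horizon. Examples from Xie et al. are RandSAM, where $u_t$ is random, and OptSAM, where $u_t=g_{t-1}/\|g_{t-1}\|$. Throughout, normalizing the zero vector returns an arbitrary unit vector.

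A **two-gradient rule** may also query $x_0$ at initialization, and one arbitrary point in parallel with each $q_t$. SAMPa, in the version analyzed by Xie et al. ($\lambda=0$), is such a rule.

We measure performance by

$$\mathcal A_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2 .$$

For SAM with a tuned constant stepsize, Si and Yun [2023] prove

$$\mathcal A_T=O\Big(\frac{L\Delta}{T}+\sqrt{\frac{L^3\rho^2\Delta}{T}}\Big). \tag{2}$$

The proof of Theorem 4.4 of Xie et al. gives the same bound for SAMPa, with $L^3$ replaced by $L^2+L^3+L^4$. Their best-iterate statement is deduced from it.

### 2.2 The blind spot

A one-gradient rule sees $f$ only on a sphere around its iterate. When the iterate is near the minimizer, the minimizer is out of sight.

**Toy example.** Picture a nearly flat floor of radius less than $\rho$ and slope $\mu$, surrounded by steep walls. The minimizer is hidden near the center. A rule that never inspects the center pays order $\mu^2$ per step.

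To inspect the center, the iterate must climb a wall. Only the weak gradient of the floor can push it up the last stretch. This takes order $\rho/(\eta\mu)$ steps, each costing order $L^2\rho^2$. Balancing the two options gives $L^2\rho^2(\eta LT)^{-2/3}$. Theorem 4.6 makes this argument rigorous.

## 3 SAM with Anchors (AnchorSAM)

Replacing $f$ by $x\mapsto f(\rho x)/(L\rho^2)$ and $\eta$ by $\eta L$ reduces the problem to $L=\rho=1$. We use these units in this section, in Section 4.1, and in the proofs.

The method uses two commands, each of which performs one step of (1).

- **KEEP** reuses the previous direction. The queries then follow gradient descent.
- **AWAY($z$)** uses $u_t=(x_t-z)/\|x_t-z\|$, where the *anchor* $z$ is an earlier query.

Under AWAY, the iterate lies on the segment between two queried points. Convexity then controls its gradient, although that gradient is never observed.

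Let $q$ be the latest query and $g$ its gradient. Given an accuracy $\epsilon\in(0,1]$ and a current scale $\gamma$, define two tests:

$$\text{DONE}:\ \gamma>\epsilon^2\text{ and }\|g\|\le\gamma/2,\qquad\quad \text{PAST}(z):\ \|g\|\le1\text{ and }f(q)\le f(z)-6\gamma .$$

**Algorithm 1 (AnchorSAM).**

```
 1  take one step with an arbitrary direction
 2  while ‖g‖ > 1: KEEP
 3  for γ = 1, 1/2, 1/4, ...                                     (a stage)
 4      b ← q;  m ← max(γ, ε)²
 5      while neither DONE nor PAST(b):
 6          if ‖g‖ > ε: KEEP
 7          else: z ← q; repeat AWAY(z) until f(q) ≤ f(z) − ε²   (a hold)
 8      z ← b
 9      while not DONE:
10          repeat AWAY(z) until DONE or PAST(z′)                (a leg)
11          if not DONE: z ← z′
```

Here $z'$ is the first query of the current leg with $\|\nabla f(z')\|<\|\nabla f(z)\|-m$. The test PAST($z'$) is false until such a query exists. The method uses $O(d)$ memory.

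A hold exploits a point with small gradient until a lower point appears. A constant stepsize may also force the iterate to travel far along a shallow valley, and the legs make this travel cheap.

## 4 Analysis

The dimension $d\ge1$ and the initial point $x_0$ are fixed. Constants in $O(\cdot)$ and $\asymp$ are universal in this section and in Appendix A, which contains the proofs.

**Assumption 4.1.** $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 4.2.** $f(x_0)-\inf f\le\Delta$.

We do not assume that a minimizer exists.

### 4.1 Upper bound

In the next two lemmas, Assumption 4.1 holds, $\eta\le1/8$, and $x_0,x_1,\dots$ denote the iterates of consecutive AWAY($z$) steps. We write $r_t=\|x_t-z\|$ and $[a]_+=\max\{a,0\}$.

**Lemma 4.3 (Holds).** *Suppose $\|\nabla f(z)\|\le\epsilon\le1$, $r_0\le2$, and $f(q_t)>f(z)-\epsilon^2$ for $t<n$. Then*

$$r_n+\eta\sum_{t<n}\|\nabla f(x_t)\|^2\le108+450\,\eta n(\epsilon^2+\eta^2).$$

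**Lemma 4.4 (Legs).** *Suppose $\kappa:=\|\nabla f(z)\|\le\gamma$ with $\gamma>0$. Suppose some $w$ satisfies $\|x_0-w\|\le9/8$, $\|\nabla f(w)\|\le1$ and $f(w)\le f(z)-6\gamma$. Then $f(q_0)\le f(w)+5$, every step satisfies $f(q_{t+1})\le f(q_t)-\frac34\eta\|g_t\|^2$, and for every $n$,*

$$\eta\sum_{t<n}\|\nabla f(x_t)\|^2\le4(1+r_0)+\eta\sum_{t<n}\Big(8\big[\kappa-\|g_t\|\big]_++4\eta^2+10\|g_t\|^2\Big).$$

The anchor's gradient enters this bound only through its excess over the observed gradient. This is why line 11 replaces the anchor after the observed gradient has dropped.

**Theorem 4.5.** *Under Assumptions 4.1 and 4.2, with $L=\rho=1$, $0<\eta\le1/8$ and $\epsilon\in(0,1]$, AnchorSAM satisfies, for every $T\ge1$,*

$$\mathcal A_T=O\Big(\frac{\Delta}{\eta T}+\eta^2+\epsilon^2+\frac1{\epsilon\eta T}\Big).$$

### 4.2 Lower bound and minimax rate

**Theorem 4.6.** *Let $\frac1{LT}\le\beta\le\frac2L$. Consider any one-gradient rule with stepsizes $\eta_t\in[0,\beta]$, which may depend on all answers up to and including step $t$. There is an $f$ satisfying Assumptions 4.1 and 4.2 with $\Delta=L\rho^2/40$ such that*

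$$\mathbb E\,\mathcal A_T\ \ge\ 4\cdot10^{-6}\,\frac{L^2\rho^2}{(\beta LT)^{2/3}} .$$

*This remains true if the rule may also query $x_0$.*

For $k\in\{1,2\}$, let $R_k(\eta)$ be the infimum of $\sup_f\mathbb E\,\mathcal A_T$ over $k$-gradient rules with constant stepsize $\eta$. The supremum is over all $f$ satisfying Assumptions 4.1 and 4.2.

**Theorem 4.7 (Main result).** *Let $T\ge2$, $\Delta\ge L\rho^2$ and $\frac1{LT}\le\eta\le\frac1L$. Then*

$$R_1(\eta)\asymp\frac{\Delta}{\eta T}+\eta^2L^4\rho^2+\frac{L^2\rho^2}{(\eta LT)^{2/3}},\qquad\quad R_2(\eta)\asymp\frac{\Delta}{\eta T}+\eta^2L^4\rho^2 .$$

*Moreover,*

$$\inf_{0<\eta\le1/L}R_1(\eta)\asymp\frac{L\Delta}{T}+\Big(\frac{L^2\rho\Delta}{T}\Big)^{2/3}+\frac{L^2\rho^2}{\sqrt T}. \tag{3}$$

*Remark 4.8.* For $\Delta\ge L\rho^2$, (3) is at most a constant times the right side of (2), because $a^{2/3}\le a+\sqrt a$. Its $T^{-1/2}$ term does not depend on $\Delta$. For fixed $L,\rho,\Delta$, the optimal one-gradient stepsize scales as $T^{-1/4}$. At the scale $\eta\propto T^{-1/2}$ used by Xie et al., the best one-gradient rate is only $T^{-1/3}$.

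### 4.3 Convergence of the iterates

We now drop the update (1). A **perturbed method** makes finitely many value and gradient queries per step. Its iterates and queries are arbitrary measurable functions of a seed and the earlier answers. We require only that, on each run, all but finitely many queries lie at distance at least $\rho$ from the iterate of their step. This covers one-gradient rules combined with momentum or Adam.

**Theorem 4.9.** *For every perturbed method and every $\xi\in(0,1)$, there is a $(1-\xi)$-strongly convex, $(1+\xi)$-smooth $f$ whose minimizer $x^\star$ satisfies*

$$\mathbb P(x_t\to x^\star)=0 .$$

*If the method is a one-gradient rule with positive stepsizes such that $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\sum_t\eta_t\|\nabla f(x_t)\|^2=\infty$ almost surely on this $f$.*

*Remark 4.10.* Theorem 4.4 of Xie et al. has two conclusions. The first makes this weighted sum finite for small decreasing stepsizes of this kind, and no one-gradient rule can reproduce it. The second is the rate for a known horizon, which AnchorSAM reproduces when $\Delta\ge L\rho^2$.

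## 5 Related Works

**Convergence of SAM.** The closest results are the fixed-radius bounds of Si and Yun [2023] and Xie et al. [2024]. Si and Yun also prove lower bounds for SAM itself, including in the strongly convex and nonconvex settings. Dai et al. [2023], Khanh et al. [2024] and Oikonomou and Loizou [2025] analyze normalized and unnormalized variants. Adly and Le [2026] determine stationarity floors for a family of perturbations and remove them by shrinking the radius. These works study specified updates, whereas our lower bounds range over all choices of direction.

**Efficient variants.** Momentum-SAM [Becker et al., 2024] perturbs along the normalized momentum and needs one gradient per step, so Theorem 4.9 applies to it. LookSAM [Liu et al., 2022] keeps computing unperturbed gradients and lies outside our one-gradient model.

**Techniques.** The lower bounds use the classical idea of indistinguishable instances [Nemirovski and Yudin, 1983]. The AWAY command is in the spirit of approachability [Blackwell, 1956] and of control with a guide [Krasovskii and Subbotin, 1988]. The potential $\Phi$ in Appendix A.2 is a dual-averaging potential [Nesterov, 2009]. The benefit of a second evaluation is also studied in derivative-free stochastic optimization [Duchi et al., 2015], where noise plays the central role.

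## 6 Conclusion and Limitations

For smooth convex problems at constant stepsize with $\Delta\ge L\rho^2$, the minimax cost of dropping the second gradient is the term $L^2\rho^2(\eta LT)^{-2/3}$. One gradient is enough for the averaged rate $T^{-1/2}$. A guarantee that the iterates converge requires queries inside the perturbation ball infinitely often.

Our quantitative lower bounds concern the average over iterates and the update (1). They do not cover the best iterate or momentum, and we do not prove that Theorem 4.6 is tight for adaptive stepsizes. AnchorSAM uses exact losses and gradients and knows $L$. We make no claim about its effect on sharpness or generalization.

## A Proofs for Section 4

We take $L=\rho=1$ except in A.6. Let $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For convex $1$-smooth $f$ [Nesterov, 2018, Theorem 2.1.5],

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le D(x,y)\le\tfrac12\|x-y\|^2 . \tag{4}$$

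In particular, for $\eta\le1$, KEEP lowers $f(q)$ by at least $\frac\eta2\|g\|^2$. Since $\|\nabla f(x_0)\|\le\sqrt{2\Delta}$, the first query of any rule satisfies $f(q_0)-\inf f\le2\Delta+1$.

For an AWAY($z$) step we drop the time index, mark the next step by a superscript $+$, and write

$$\ell=1+r,\qquad s=\langle g,u\rangle,\qquad\delta=f(z)-f(q),\qquad D=D(z,q)=\delta+\ell s .$$

We have $x=\frac1\ell z+\frac r\ell q$, and $D(\cdot,q)$ is convex and vanishes at $q$. Hence (4) gives

$$\tfrac12\|\nabla f(z)-g\|^2\le D,\qquad\tfrac12\|\nabla f(x)-g\|^2\le D/\ell=\delta/\ell+s . \tag{5}$$

Expanding the update, and using $2rr^+\le r^2+(r^+)^2$, gives for $r>0$

$$(r^+)^2=r^2-2\eta rs+\eta^2\|g\|^2,\qquad r^+\le r-\eta s+\frac{\eta^2\|g\|^2}{2r}. \tag{6}$$

### A.1 Proof of Lemma 4.3

Let $P(r)=\frac12(1+r)^2$ and $W=P(\max\{r,11\eta\})$. We show that every step $t<n$ satisfies

$$\eta\|\nabla f(x)\|^2\le24(W-W^+)+450\,\eta(\epsilon^2+\eta^2). \tag{7}$$

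Summing then proves the lemma, since $W_0\le9/2$ and $r_n\le W_n$.

Note first that $\|g\|\le\epsilon+\ell\le2+r$, so $|r^+-r|\le\eta(2+r)$.

**Case I: $r^+\le11\eta$.** Then $W^+\le W$ and $r\le13\eta/(1-\eta)\le15\eta$. Thus $\|\nabla f(x)\|^2\le(\epsilon+r)^2\le2\epsilon^2+450\eta^2$, which gives (7).

**Case II: $r^+>11\eta$.** Then $r\ge8\eta$, since $r<8\eta\le1$ would force $r^+<11\eta$. Therefore $\eta(1+1/r)\le1/4$. By (5),

$$\|g\|^2\le2\epsilon^2+4D,\qquad\|\nabla f(x)\|^2\le2\|g\|^2+4D\le4\epsilon^2+12D .$$

Using (6) and $\ell s\ge D-\epsilon^2$,

$$P(r^+)\le P(r)-\eta\ell s+\tfrac{\eta^2}{2}\big(1+\tfrac1r\big)\|g\|^2\le P(r)-\tfrac\eta2D+\tfrac54\eta\epsilon^2 .$$

Since $W^+=P(r^+)$ and $W\ge P(r)$, we obtain $\eta\|\nabla f(x)\|^2\le24(W-W^+)+34\eta\epsilon^2$. ∎

### A.2 Proof of Lemma 4.4

Convexity gives $f(z)-f(y)\le\kappa\|y-z\|$ for all $y$. Hence $\kappa>0$, and every $y$ with $f(y)\le f(w)$ has $\|y-z\|\ge6$. Since $\|q_0-w\|\le17/8$, (4) gives $f(q_0)\le f(w)+5$.

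**Descent when $r\ge2$.** The vector $u$ is a subgradient of $\|\cdot-z\|$ at $x$, so $\langle x^+-x,u^+-u\rangle\ge0$. Equivalently, $\langle g,u^+-u\rangle\le0$. Also $\|u^+-u\|\le2\|x^+-x\|/r\le\eta\|g\|$. As $q^+-q=-\eta g+(u^+-u)$, (4) yields

$$f(q^+)\le f(q)-\eta(1-2\eta)\|g\|^2\le f(q)-\tfrac34\eta\|g\|^2 . \tag{8}$$

**The distance stays at least 2.** We have $r_0\ge6-9/8>2$. Suppose $r_0,\dots,r_{t-1}\ge2$, so that $f(q_0)\ge\dots\ge f(q_t)$. If $f(q_t)\le f(w)$, then $\ell_t\ge6$ and $r_t\ge2$.

Otherwise $\langle g_j,q_j-w\rangle\ge f(q_j)-f(w)\ge0$ for all $j<t$. Put $\Phi_j=\frac12\|x_j-w\|^2+r_j$. By (6) and (8),

$$\Phi_{j+1}-\Phi_j\le-\eta\langle g_j,q_j-w\rangle+\tfrac34\eta^2\|g_j\|^2\le\eta\big(f(q_j)-f(q_{j+1})\big).$$

Thus $\Phi_t\le\Phi_0+5/8$. Let $a=\|x_t-w\|$. From $r_t\ge\|w-z\|-a$ and $r_0\le\|w-z\|+9/8$ we get

$$\tfrac12a^2-a\le\tfrac{81}{128}+\tfrac98+\tfrac58<4 .$$

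So $a<4$ and $r_t\ge2$. By induction, (8) holds at every step.

**The cost.** Let $V=\ell-[\delta]_+/\kappa$, so that $0\le V\le\ell$. We claim

$$\tfrac12\|\nabla f(x)-g\|^2\le\frac{V-V^+}{\eta}+2\big[\kappa-\|g\|\big]_++\eta^2+2\|g\|^2 . \tag{9}$$

If $\delta\le0$, the left side is at most $s$ by (5). Moreover $V-V^+\ge\ell-\ell^+\ge\eta s-\frac14\eta^2\|g\|^2$ by (6), and (9) follows.

If $\delta>0$, the left side is at most $\kappa+s$. With $G=\min\{\|g\|,\kappa\}$, (6) and (8) give

$$\frac{V-V^+}{\eta}\ge s-\tfrac\eta4\|g\|^2+(1-2\eta)\frac{G^2}\kappa .$$

Now (9) follows from

$$\kappa-(1-2\eta)\frac{G^2}\kappa\le2(\kappa-G)+2\eta G\le2\big[\kappa-\|g\|\big]_++\eta^2+\|g\|^2 .$$

Finally, insert (9) into $\|\nabla f(x)\|^2\le2\|g\|^2+2\|\nabla f(x)-g\|^2$ and sum. ∎

### A.3 Proof of Theorem 4.5

Put $E=\Delta+1/\epsilon+\eta T(\epsilon^2+\eta^2)$. We must show that the total cost $\eta\sum_{t<T}\|\nabla f(x_t)\|^2$ is $O(E)$.

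Classify each step $t<T$ by the command issued *after* it:

- a *keep step*, if that command is KEEP;
- a *switch step*, if it is the first AWAY of a hold or leg, in which case $\|g_t\|\le1$;
- a *hold step* or *leg step*, if it continues the current hold or leg, in which case the exit test failed at $q_t$.

Every stage starts with $\|\nabla f(b)\|\le\gamma$, and the gradient norms of its leg anchors decrease. After a switch step, the new iterate is within $1+\eta$ of the latest query. So Lemma 4.3 applies to each hold, and Lemma 4.4 applies to each leg with $w$ the query of its switch step.

**Step 1: counting.** Every stage that is reached has $\gamma>\epsilon^2/2$. Let $N_\gamma=\gamma/m$. Then $N_\gamma\ge1/2$, and summing over stages,

$$\sum_\gamma N_\gamma\le\sum_{\gamma\ge\epsilon}\frac1\gamma+\sum_{\gamma<\epsilon}\frac\gamma{\epsilon^2}\le\frac4\epsilon .$$

The values $f(q)$ at successive tests of line 5 decrease from $f(b)$. A pass through that loop which starts with $\|g\|\le1$ starts with $f(q)>f(b)-6\gamma$. Since DONE fails, either $\|g\|>\gamma/2$ or $\gamma\le\epsilon^2$. There are two possibilities for such a pass.

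- It is a KEEP. Then $\|g\|^2\ge m/4$, so $f(q)$ drops by at least $\eta m/8$.
- It is a hold. Then $\gamma\le2\epsilon$, so on completion $f(q)$ has dropped by at least $\epsilon^2\ge m/4$.

A stage therefore has at most $1+48N_\gamma/\eta$ keep steps with $\|g\|\le1$, and at most $1+24N_\gamma$ holds. It has at most $1+N_\gamma$ legs, because each new anchor lowers the anchor's gradient norm by more than $m$.

In total there are $J=O(1/\epsilon)$ switch steps and $O(1/(\eta\epsilon))$ keep steps with $\|g\|\le1$.

**Step 2: descent.** Let $S$ be the sum of $\eta\|g_t\|^2$ over keep and leg steps. Each such step lowers $f(q)$ by at least $\frac\eta2\|g_t\|^2$. A completed hold, together with its switch step, does not raise $f(q)$. A switch into a leg raises it by at most 5. We telescope, stopping before the last hold if it is unfinished, and obtain

$$S\le2(2\Delta+1+5J)=O(E).$$

**Step 3: keep, switch and hold steps.** We always have $\|\nabla f(x_t)\|\le1+\|g_t\|$. Let $K$ be the sum of $\eta(1+\|g_t\|)^2$ over keep and switch steps. Those with $\|g_t\|\le1$ contribute $O(1/\epsilon)$ by Step 1, and the rest contribute at most $4S$. So $K=O(E)$. This quantity bounds both the cost of these steps and the distance that $x$ moves during them.

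The net displacement of $x$ over the $n$ hold steps of a hold is at most $2+r_n$. By Lemma 4.3, the costs and net displacements of all holds sum to $O(J+\eta T(\epsilon^2+\eta^2))=O(E)$.

**Step 4: leg steps.** By Lemma 4.4 and Step 2, it remains to bound two sums: that of $\eta[\kappa-\|g_t\|]_+$ over leg steps, and that of $1+r_0$ over legs.

Call a leg step *late* if its query is the point $z'$ of that leg or comes after it. At any other leg step,

$$\big[\kappa-\|g_t\|\big]_+\le m\le\epsilon^2+4\|g_t\|^2,$$

where the second inequality holds because DONE fails. These steps contribute $O(E)$.

Late steps occur only if $m<\kappa\le\gamma$. Then $\gamma>\epsilon^2$, so $\|g_t\|>\gamma/2$ and $[\kappa-\|g_t\|]_+\le\|g_t\|$. A late step with $\|g_t\|\le1$ has

$$f(z')-6\gamma<f(q_t)\le f(z'),$$

and it lowers $f(q)$ by at least $\frac38\gamma\cdot\eta\|g_t\|$. Within one leg, all such steps but the last therefore have $\sum\eta\|g_t\|\le16$, and the last adds at most 1. Late steps with $\|g_t\|>1$ satisfy $\|g_t\|\le\|g_t\|^2$. Hence

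$$\sum_{\text{late}}\eta\|g_t\|\le17J+S=O(E), \tag{10}$$

which completes the bound on the first sum.

For the second sum, an anchor is at distance 1 from the iterate at the step when it is queried. So $r_0$ is at most 1 plus the displacement of $x$ from that step to the start of the leg. For the first leg of a stage, this interval consists of keep steps, switch steps and complete holds. For any other leg, it consists of the late steps of the preceding leg and one switch step. The intervals of different legs are disjoint, so Step 3 and (10) give $\sum_{\text{legs}}(1+r_0)=O(E)$. ∎

### A.4 Proof of Theorem 4.6

**The instances.** Let $h(y)=\frac12\|y\|^2$ for $\|y\|\le1$ and $h(y)=\|y\|-\frac12$ otherwise. Let

$$\psi(y)=\tfrac18\langle e_1,y\rangle\,[1-\|y\|^2]_+^2 .$$

This function is $C^1$, and inside the unit ball

$$8\nabla^2\psi(y)=-4(1-\|y\|^2)\big(e_1y^\top+ye_1^\top+\langle e_1,y\rangle I\big)+8\langle e_1,y\rangle yy^\top .$$

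The norm of this matrix is at most $12\|y\|-4\|y\|^3\le8$. So $\nabla\psi$ is $1$-Lipschitz, and $h\pm\psi$ are convex and $2$-smooth.

Set $\mu=\frac1{40}(\beta T)^{-1/3}\le\frac1{40}$, translate so that $x_0=e_1/2$, and define

$$f_\pm(x)=\tfrac14\big[\|x\|-\tfrac35\big]_+^2+\tfrac\mu{10}(h\pm\psi)(10x).$$

Both functions are convex, with smoothness constant at most $\frac12+20\mu\le1$. Their initial gap is at most $\frac9{20}\mu+\frac1{80}\mu\le\frac1{40}$. Their values and gradients agree wherever $\|x\|\ge1/10$, including at $x_0$.

**No point is good for both.** The first term of $f_\pm$ and $h$ have gradients that are nonnegative multiples of $x$. With $y=10x$, the parallelogram identity gives

$$\tfrac12\big(\|\nabla f_+(x)\|^2+\|\nabla f_-(x)\|^2\big)\ge\mu^2\big(\min\{\|y\|,1\}^2+\|\nabla\psi(y)\|^2\big)\ge\frac{\mu^2}{128}. \tag{11}$$

The last inequality uses $\|y\|+\|\nabla\psi(y)\|\ge\|\nabla\psi(0)\|=1/8$.

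**The climb is slow.** Consider a step from $x$ with $\|x\|\le9/10$ and stepsize $\eta\le\beta\le2$. Then $\|q\|\ge1/10$, so

$$x^+=x-\theta q-\eta\mu\frac q{\|q\|},\qquad\theta=\frac\eta2\Big[1-\frac3{5\|q\|}\Big]_+\in[0,1].$$

Because $\|q-x\|=1$,

$$\|x-\theta q\|^2=(1-\theta)\|x\|^2+\theta\big(1-(1-\theta)\|q\|^2\big).$$

If $\theta>0$, then $\|q\|\ge(1-\theta)\|q\|\ge3/5$, so the last parenthesis is at most $16/25$. Whatever direction the rule chooses, it follows that

$$\|x^+\|\le\max\{\|x\|,\tfrac45\}+\beta\mu . \tag{12}$$

**The two options.** Fix the seed, and let $\tau\le\infty$ be the first index with $\|x_\tau\|>9/10$. The runs on $f_+$ and $f_-$ have the same iterates up to and including $\tau$.

If $\tau\ge T$, then (11) shows that the mean of $\mathcal A_T$ over the two signs is at least $\mu^2/128$.

If $\tau<T$, then by (12) at least $1/(10\beta\mu)$ of the iterates $x_1,\dots,x_\tau$ have norm above $4/5$. At each of them $\|\nabla f_\pm\|\ge1/10$. So $\mathcal A_T\ge1/(1000\beta\mu T)$ for both signs.

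Both bounds exceed $4\cdot10^{-6}(\beta T)^{-2/3}$. Averaging over the seed and choosing the worse sign finishes the proof. ∎

### A.5 Proof of Theorem 4.7

In our units, $\Delta\ge1$ and $1/T\le\eta\le1$.

**Lower bounds.** The following two examples apply to any sequence of directions, and hence to both classes of rules.

Let $G^2=\Delta/(1+\eta T)$ and $f(x)=G^2h(x/G)$, with coordinates chosen so that $\|x_0\|=G(1+\eta T)$. The gap is at most $\Delta$. Each step moves by at most $\eta G$, so $\|x_t\|\ge G$ for $t<T$. Therefore

$$\mathcal A_T=\frac\Delta{1+\eta T}. \tag{13}$$

Next let $f(x)=\frac12\|x\|^2$ and $x_0=0$. Then $x_{t+1}=(1-\eta)x_t-\eta u_t$, so $\|x_t\|+\|x_{t+1}\|\ge\eta$. Pairing consecutive steps gives $\mathcal A_T\ge\eta^2/6$ for $T\ge2$.

Theorem 4.6 with $\beta=\eta$ supplies the third term of $R_1$. The largest of three terms is at least a third of their sum.

**Upper bound with one gradient.** For $\eta\le1/8$, apply Theorem 4.5 with $\epsilon=(\eta T)^{-1/3}$. For $\eta>1/8$, always use KEEP. Then $\eta\sum\|g_t\|^2\le2(2\Delta+1)$, so

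$$\mathcal A_T\le\frac{4(2\Delta+1)}{\eta T}+2=O\Big(\frac\Delta{\eta T}+\eta^2\Big).$$

**Upper bound with two gradients.** Let the second query run gradient descent, $y_0=x_0$ and $y_{t+1}=y_t-\eta\nabla f(y_t)$, and use AWAY($y_t$) at step $t$. Put $r=\|x_t-y_t\|$ and $v=g_t-\nabla f(y_t)$. By (4), $\|v\|\le1+r$ and $(1+r)\langle v,u_t\rangle\ge\|v\|^2$. Hence

$$\|x_{t+1}-y_{t+1}\|^2=\|ru_t-\eta v\|^2\le r^2-\eta\Big(\frac{2r}{1+r}-\eta\Big)\|v\|^2 .$$

If $r\ge\eta$, the distance does not grow. If $r<\eta$, the next distance is at most $r+\eta(1+r)\le3\eta$. So $\|x_t-y_t\|\le3\eta$ for all $t$. Since $\sum\|\nabla f(y_t)\|^2\le2\Delta/\eta$, we obtain $\mathcal A_T\le4\Delta/(\eta T)+18\eta^2$.

**Tuning.** For $1/T\le\eta\le1$, bounding sums below by weighted geometric means gives

$$\frac\Delta{\eta T}\ge\frac\Delta T,\qquad\frac\Delta{\eta T}+\eta^2\ge\Big(\frac\Delta T\Big)^{2/3},\qquad\eta^2+(\eta T)^{-2/3}\ge T^{-1/2}.$$

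For $\eta<1/T$, (13) gives $R_1\ge\Delta/2$, and each of the three right-hand sides is at most $\Delta$. This proves the lower bound in (3). The upper bound follows from the choice

$$\eta=\min\big\{1,\max\{(\Delta/T)^{1/3},T^{-1/4}\}\big\}.\qquad ∎$$

### A.6 Proof of Theorem 4.9

**The instances.** Fix a $C^\infty$ function $\phi$, supported in the open unit ball, with $\phi(x)=\langle e_1,x\rangle$ for $\|x\|\le1/2$. Let

$$M=\sup\|\nabla^2\phi\|,\qquad\theta=\min\{1/4,\xi/M\},\qquad a_k=(\theta/2)^k .$$

For a sign sequence $\sigma=(\sigma_0,\sigma_1,\dots)$, set $c_0=0$ and $c_{k+1}=c_k+\sigma_k\theta a_ke_1$. Let $B_k$ be the closed ball of radius $a_k$ around $c_k$. The ball $B_{k+1}$ lies within distance $3a_k/8$ of $c_k$, and its two possible positions are disjoint. So the balls shrink to a point $x^\star_\sigma$, and the map $\sigma\mapsto x^\star_\sigma$ is injective.

Define

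$$f_{\sigma,k}(x)=\tfrac12\|x\|^2-\sum_{j<k}\sigma_j\theta a_j^2\,\phi\Big(\frac{x-c_j}{a_j}\Big),\qquad f_\sigma=\lim_{k\to\infty}f_{\sigma,k}.$$

The Hessians of the summands have norm at most $\xi$ and are supported in disjoint shells. Each $f_{\sigma,k}$ is therefore $(1-\xi)$-strongly convex and $(1+\xi)$-smooth. Values and gradients converge uniformly, so the same holds for $f_\sigma$.

On $B_k$ we have $\nabla f_{\sigma,k}(x)=x-c_k$, so $x^\star_\sigma$ minimizes $f_\sigma$. Outside $B_k$ we have $f_\sigma=f_{\sigma,k}$.

**Only countably many instances are solved.** Fix the seed. There are countably many functions $f_{\sigma,k}$. Run the method on each of them, and let $Z$ consist of all queries made, together with the limits of those iterate sequences that converge. The set $Z$ is countable.

Suppose the run on $f_\sigma$ converges to $x^\star_\sigma$.

- If it queries $x^\star_\sigma$, then the finitely many queries before the first such query avoid some $B_k$. The run on $f_{\sigma,k}$ also queries $x^\star_\sigma$, so $x^\star_\sigma\in Z$.
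- If it never queries $x^\star_\sigma$, then all queries avoid some $B_k$, because all but finitely many are at distance at least $\rho/2$ from $x^\star_\sigma$. The entire run coincides with the run on $f_{\sigma,k}$, so again $x^\star_\sigma\in Z$.

For each seed, convergence thus holds for only countably many $\sigma$. Draw $\sigma$ as independent fair signs, independently of the seed. By Fubini's theorem, $\mathbb P(x_t\to x^\star_\sigma)=0$ for almost every $\sigma$. Any such $\sigma$ proves the first claim.

**The weighted sum.** Let $L=1+\xi$, $C=L(1+L\rho)$ and $H_t=\min\{\|\nabla f(x_t)\|,1\}$. The update (1) gives $H_{t+1}\le H_t+C\eta_t$, and so

$$H_{t+1}^3\le H_t^3+3C\eta_t(H_t+C\eta_t)^2 .$$

If $\sum\eta_t\|\nabla f(x_t)\|^2<\infty$, the added terms are summable and $H_t$ converges. Its limit is zero because $\sum\eta_t=\infty$. Strong convexity then gives $x_t\to x^\star$, which is an event of probability zero. ∎
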